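\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How safe can a test for stochastic order be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of equality against stochastic order commits a Type III error when it
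rejects although the two distributions are not ordered. Safe tests remove this
error asymptotically at each fixed pair of distributions. We determine, up to
absolute constants, how far from the order such errors must persist. Consider two
independent samples of size $n$, and tests with high power against widely
separated ordered pairs. For fixed error probabilities and arbitrary
distributions, every such test is prone to Type III errors at squared Hellinger
distance of order
\[
\frac{\log n}{n}\cdot\frac{(\log\log\log n)^4}{(\log\log n)^3}
\]
from the ordered pairs, and a randomized rank test attains this rate. More
generally, we find the rate for $2\times k$ tables, for every $k\ge3$, jointly in
$n$, $k$, the tolerated loss of power and the tolerated probability of a Type III
error. When $k$ and $n$ both grow, the safe test based on the distance statistic
misses the optimal rate for every pre--test level up to $1/2$.
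\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be independent samples with distribution
functions $F$ and $G$, and let $\mC=\{(F,G):F(x)\ge G(x)\text{ for all }x\}$. One
of the basic problems of order--restricted inference (ORI) is to test
\begin{equation}\label{Eq.H}
H_0:F=G\quad\text{versus}\quad H_1:(F,G)\in\mC,\ F\ne G .
\end{equation}
In the terminology of Silvapulle and Sen (2005) this is a Type A Problem. The two
hypotheses are not exhaustive, and a rejection when $(F,G)\notin\mC$ is a Type III
error.

Davidov (2026) calls a test safe if its rejection probability tends to zero at each
fixed parameter outside both hypotheses. He makes the distance test (DT) safe by
requiring a certificate, which is issued when a level $\gamma$ pre--test does not
reject the order. The method is applied there to \eqref{Eq.H} for contingency
tables. Two questions are left open: the properties of safe tests for
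\eqref{Eq.H} when $F$ and $G$ are arbitrary, and the balance between power and
Type III errors.

We answer both questions for \eqref{Eq.H} in a minimax sense, up to absolute
constants. The quantity studied is the safety radius of a test, i.e., the largest
squared Hellinger distance from $\mC$ at which it still rejects with appreciable
probability. For a table of fixed size the best radius is of order $1/n$. In
general one might expect $(\log\log n)/n$, the cost of scanning for one crossing,
or $(\log n)/n$, one degree of freedom for each dyadic range of quantiles. Neither
is right. For fixed error probabilities, and among tests with high power against
widely separated ordered pairs, the best radius is of order
\begin{equation}\label{Eq.Main}
\frac{\log n}{n}\cdot\frac{(\log\log\log n)^4}{(\log\log n)^3}.
\end{equation}

Likelihood ratio tests for and against the stochastic order in tables are due to
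Robertson and Wright (1981). For general distributions see Barrett and Donald
(2003), El Barmi and McKeague (2013), Ledwina and Zagda\'nski (2024) and, in a
sequential setting, Arnold et al.\ (2026). Davidson and Duclos (2013) observed that
the tails prevent one from confirming dominance over the whole support of
continuous distributions. We have not found a separation rate in Hellinger
distance in this literature.

The closest earlier results concern Gaussian models. Wei et al.\ (2019) studied
minimax radii in Type A Problems. Juditsky and Nemirovski (2002) showed that
testing the positivity or monotonicity of a smooth signal is as hard as estimating
it, up to logarithms. Blanchard et al.\ (2018) proved that the squared separation
needed to test an orthant in $\R^m$, with independent coordinates of variance
$1/n$, lies between constant multiples of $m/(n\log^3m)$ and $m/n$. The cube in
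\eqref{Eq.Main} has the same origin as theirs, with $m\approx\log n$. We borrow
from these papers, and from Lepski et al.\ (1999) and Cai and Low (2011), the use of
nearly indistinguishable priors and of unbiased estimates of polynomials. The
analogy with an orthant does not, however, predict the fourth power in
\eqref{Eq.Main}. That factor appears because a violation can be hidden among many
almost perfectly correlated constraints. Showing that this is possible is the main
new step.

Section \ref{Sec.DT} defines the safety radius and bounds it from below for the DT.
Section \ref{Sec.Opt} gives the general lower bound and a certificate that attains
it. Special cases are worked out in Section \ref{Sec.Ex}, and Section
\ref{Sec.Sum} is a short discussion. The proofs are in Appendix A.

\section{The distance test and its safety radius}\label{Sec.DT}

For an integer $k\ge3$ let $\mathcal{P}_k$ be the set of pairs of distributions on
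$\{1,\ldots,k\}$, and let $\mathcal{P}_\infty$ be the set of all pairs of
distributions on $\R$. Tests may be randomized. Throughout, $n\ge3$ and
\[
L=\min\{k,\log n\}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$. Write
$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
\[
\Delta(F,G)=\inf_{(F^*,G^*)\in\mC}\{h^2(F,F^*)+h^2(G,G^*)\}.
\]
In a fixed table with positive cell probabilities, $\Delta$ is locally proportional
to the squared Mahalanobis distance to the cone, on which the DT is based. Since
$h$ dominates the total variation distance,
\begin{equation}\label{Eq.KS}
\Delta(F,G)\ge\tfrac12\sup_x\{G(x)-F(x)\}_+^2 .
\end{equation}
In particular, $\Delta$ vanishes only on $\mC$.

\begin{definition}
The safety radius of a test $\phi$ over $\mathcal{P}_k$, at tolerance $\eta$, is
\[
\rho_\eta(\phi)=\sup\{\Delta(F,G):(F,G)\in\mathcal{P}_k,\ \E_{F,G}\,\phi>\eta\}.
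\]
\end{definition}

Suppose that $k<\infty$. Delete the empty categories, let $\ell$ be the number that
remain, and let $\hat p_1,\ldots,\hat p_\ell$ be the pooled proportions. Put
$\hat\theta_i=F_n(i)-G_n(i)$, where $F_n$ and $G_n$ are the empirical distribution
functions. When the covariance is estimated under $H_0$, as in Davidov (2026), the
DTs against and for the order are
\[
T_n'=n\min_{\boldsymbol{y}\ge\boldsymbol{0}}\hat Q(\hat{\bt}-\boldsymbol{y}),\qquad
T_n=n\hat Q(\hat{\bt})-T_n',\qquad
\hat Q(\boldsymbol{x})=\sum_{i=1}^{\ell}\frac{(x_i-x_{i-1})^2}{2\hat p_i},
\]
where $x_0=x_\ell=0$. The critical values $c_\gamma'$ and $c_\alpha$ are the upper
quantiles of these statistics when $\sqrt n\hat{\bt}$ is replaced by a normal
vector with density proportional to $e^{-\hat Q/2}$. The safe DT,
$\phi^{\mathrm{DT}}$, rejects if $T_n\ge c_\alpha$ and $T_n'<c_\gamma'$.

\begin{theorem}\label{Thm.DT}
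For every $\alpha\in(0,1)$ there is an $L_0$ such that, if $k<\infty$ and
$L\ge L_0$, then $\rho_\eta(\phi^{\mathrm{DT}})\ge cL/n$ for all $\gamma\le1/2$ and
$\eta\le1/3$.
\end{theorem}

The bound also holds if $c_\alpha$ is lowered to restore the nominal level, since
this enlarges the rejection region. It arises because $c_\gamma'$ is computed as
though all the constraints were binding, which leaves room for many small
violations when most of them are slack. An unweighted supremum does much worse.

\begin{example}
Suppose that the certificate is issued when $\sup(G_n-F_n)\le a/\sqrt n$, for a
fixed $a>0$. Let $F$ and $G$ have cell probabilities $(0,1,0)$ and $(s,0,1-s)$,
with $s=a/(2\sqrt n)$. With probability tending to one the certificate is issued
and the one--sided Kolmogorov--Smirnov test rejects $H_0$. On the other hand
$\Delta\ge\min_y\{y^2+(\sqrt s-y)^2\}=s/2$. The safety radius is therefore at
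least of order $n^{-1/2}$.
\end{example}

\section{Optimal safe tests for stochastic order}\label{Sec.Opt}

\subsection{Formulation}

A test that never rejects is perfectly safe, so some power must be required. We
ask only that
\begin{equation}\label{Eq.Power}
\E_{F,G}\,\phi\ge1-\gamma\quad\text{for all }(F,G)\in\mC\cap\mathcal{P}_k
\text{ with }\sup(F-G)\ge\tfrac12 .
\end{equation}
For $\gamma,\eta\in(0,1/3]$ and $3\le k\le\infty$ define
\begin{equation}\label{Eq.Rate}
t=\log\frac1{\gamma\eta},\qquad K=\log\Big(e+\frac Lt\Big),\qquad
q=\min\Big\{\frac kL,K\Big\},\qquad
r=\frac{L+t}{n}\cdot\frac{\log^4(eq)}{K^3}.
\end{equation}
We show that $r$ is the order of the smallest safety radius compatible with
\eqref{Eq.Power}.

\subsection{A lower bound}

\begin{theorem}\label{Thm.Lower}
Let $3\le k\le\infty$, $\gamma,\eta\in(0,1/3]$ and $t\le n$. Every test $\phi$
that satisfies \eqref{Eq.Power} has $\rho_\eta(\phi)\ge cr$.
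\end{theorem}

No condition on the level is needed. The construction uses about $L/4$ blocks of
categories whose probabilities grow geometrically. Each block contains $d$
constraints, where $d\approx q^{1/4}$. With one constraint per block, a violation
of $K^{-3/2}$ standard errors can be concealed. We show that placing the violation
at one of the $d$ constraints, chosen at random, raises this to
$K^{-3/2}\log^2(ed)$, although neighbouring constraints have correlation
$1-O(1/d)$. Squaring and summing over the blocks gives $nr$.

\begin{remark}
Subtracting an independent uniform variable on $(0,1)$ from each observation
interpolates the distribution functions in the construction linearly, and leaves
the proof intact. Hence the bound for $k=\infty$ also holds within the class of
continuous distributions.
\end{remark}

\subsection{A certificate that attains the bound}\label{Sec.Cert}

Let $K_0$ and $C_0$ be sufficiently large absolute constants. In this subsection,
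and in the proof of Theorem \ref{Thm.Upper}, $K$ is replaced by $\max\{K,K_0\}$,
also in the definition of $q$, while $r$ keeps its value \eqref{Eq.Rate}. Put
$R=te^K\log^4(eq)/K^3$. Then $te^K\ge L$ and $R\asymp nr$. Let
$m=\lfloor K/50\rfloor$, $\delta=m^{-3/2}$ and $\tau=\sqrt m/4$, and define
\begin{equation}\label{Eq.fg}
g(z)=e^{-z^2/8}\,\mathrm{Ch}_m\Big(1-\frac z{4\sqrt m}\Big)^2,\qquad
f(x)=\E\,g(x+\mathrm{i}Z),
\end{equation}
where $\mathrm{Ch}_m$ is the Chebyshev polynomial of degree $m$ and $Z$ is standard
normal. Let $d$ be the power of two in $[K^5,2K^5)$. Define integers $j_0$ and $J$,
and a number $N$, by
\[
te^{K/2}\le2^{j_0}<2te^{K/2},\qquad n/3<N=3\cdot2^J\le2n/3 .
\]
If $J<j_0$, the certificate is always issued. Otherwise it is computed as follows.

\begin{enumerate}
\item From each sample take two disjoint subsamples, a pilot and a main one, with
independent Poisson$(N/2)$ sizes. Order all these observations, breaking ties at
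random. If the data run out, or if the pooled pilot has fewer than $2^{J+1}$
observations, issue the certificate and stop.

\item For $j_0\le j\le J$, block $j$ consists of $d$ cells. A cell $I$ extends from
the pooled pilot observation of rank $a_I$ to that of rank $a_I+2^j/d$, where
$a_I=2^j(1+i/d)$ and $0\le i<d$. It is \emph{active} if these two observations have
different values. Let $d_j$ be the number of active cells in block $j$. Discard
the other cells, and the blocks with $d_j=0$.

\item At each position in the ordering, let $D$ be the number of main $X$'s minus
the number of main $Y$'s up to that position. Let $D_I$ be the minimum of $D$ over
$I$. Put $\eps_j=400\,\delta\log^2(ed_j)$ and
$\hat x_j=2^{-j/2}\max_{I\in j}(-D_I)_+$, and compute
\[
S=\sum_j\frac{\eps_j^2}{d_j}\sum_{I\in j}f\Big(\frac{D_I}{\sqrt{a_I}}+\delta\Big),
\qquad U=\sum_j(\hat x_j-\tau)_+^2,\qquad T=S+8U .
\]

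\item Compute $\widetilde T$ in the same way, with the ordering reversed and the
roles of $X$ and $Y$ interchanged. Issue the certificate if
$T+\widetilde T\le C_0R$.
\end{enumerate}

Let $\psi$ be the indicator that the certificate is issued. It depends on the data
only through their ranks and ties.

\begin{theorem}\label{Thm.Upper}
Let $3\le k\le\infty$, $\gamma,\eta\in(0,1/3]$ and $(F,G)\in\mathcal{P}_k$. Then
$\E_{F,G}\,\psi\ge1-\gamma$ if $(F,G)\in\mC$, and $\E_{F,G}\,\psi\le\eta$ if
$\Delta(F,G)\ge Cr$. Consequently, if $\phi$ is any level $\alpha$ test of
\eqref{Eq.H}, then $\phi\psi$ has level $\alpha$, its power on
$\mC\cap\mathcal{P}_k$ is at most $\gamma$ below that of $\phi$, and
$\rho_\eta(\phi\psi)\le Cr$.
\end{theorem}

Together, the two bounds give the main result.

\begin{theorem}\label{Thm.Minimax}
Let $3\le k\le\infty$, $\alpha\in(0,1)$ and $\gamma,\eta\in(0,1/3]$, with
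$\log\{1/(\alpha\gamma\eta)\}\le n/100$. Then
\[
\inf_\phi\rho_\eta(\phi)\asymp r,
\]
where the infimum is over the level $\alpha$ tests of \eqref{Eq.H} that satisfy
\eqref{Eq.Power}.
\end{theorem}

\begin{remark}
Theorem \ref{Thm.Lower} applies to certificates as well as to tests. Thus, for
$t\le n$, $r$ is also the minimax squared Hellinger separation for the Type B
Problem of testing $(F,G)\in\mC$, with error probabilities $\gamma$ and $\eta$.
\end{remark}

\section{Illustrative examples}\label{Sec.Ex}

\subsection{The number of categories}

Table \ref{Table.Rates} lists the rates for fixed $\alpha$, $\gamma$ and $\eta$.
The optimal radius stops growing once $k$ reaches $\log n\,\log\log n$. A table of
that size is already as hard as the fully nonparametric problem. In each row, the
ratio of the last two columns diverges as $L\to\infty$.

\begin{table}[!ht]
\centering
\caption{Orders of $n$ times the safety radius, for fixed error probabilities and
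large $L$.}
\label{Table.Rates}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
Categories & Safe DT ($k<\infty$), at least & Optimal\\ \hline
$k\le\log n$ & $k$ & $\dfrac{k}{\log^3k}$\\
$\log n\le k\le\log n\,\log\log n$ & $\log n$ &
$\dfrac{\log n\,\log^4(ek/\log n)}{(\log\log n)^3}$\\
$\log n\,\log\log n\le k\le\infty$ & $\log n$ &
$\dfrac{\log n\,(\log\log\log n)^4}{(\log\log n)^3}$
\end{tabular}
\end{table}

\subsection{Balancing power and Type III errors}

The rate depends on $\gamma$ and $\eta$ only through their product. For a fixed
$b<1$, all choices with $\gamma\eta\ge\exp(-L^b)$ give the same order of $r$. If
$\gamma\eta\le e^{-L}$, then $r\asymp t/n$. For example, take $k=\infty$ and
$\gamma=\eta=\exp(-\sqrt{\log n})$. By \eqref{Eq.KS} and Theorem \ref{Thm.Upper},
any test of \eqref{Eq.H} then becomes safe in the sense of Davidov (2026). Its loss
of power tends to zero uniformly over $\mC$, including the boundary, and its safety
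radius is at most a constant times \eqref{Eq.Main}.

\section{Summary and discussion}\label{Sec.Sum}

For the stochastic order, the protection that any reasonably powerful test can give
against Type III errors is described by the single quantity \eqref{Eq.Rate}. In
large tables the DT certificate can be improved by an unbounded factor, but no
certificate recovers the parametric rate. The pairs that are hardest to expose
violate the order slightly at many different scales in a tail.

The results are about rates. Our constants are large, and the certificate of
Section \ref{Sec.Cert} is not meant for small samples. We have not determined the
sharp constant, nor the rate when the two sample sizes are of different orders.

\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}

We first bound $\Delta$ from below and from above.

\begin{lemma}\label{Lem.Below}
Let $0<\eps\le1$, $a_1\ge1$ and $a_{j+1}\ge2a_j$. Suppose that there are points
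$x_1,\ldots,x_s$ with $G(x_j)\le3a_j/n$ and
$G(x_j)-F(x_j)\ge\eps\sqrt{a_j}/(2n)$. Then $\Delta(F,G)\ge\eps^2s/(1024n)$.
\end{lemma}

\begin{proof}
Let $v=\sum_ja_j^{-1/2}\mathbb{I}_{(-\infty,x_j]}$. Then $0\le v\le4$, and both
$\int v^2dF$ and $\int v^2dG$ are at most
$(3/n)\sum_{j,j'}2^{-|j-j'|/2}\le18s/n$. The identity
$p-p^*=2\sqrt p(\sqrt p-\sqrt{p^*})-(\sqrt p-\sqrt{p^*})^2$ gives
\[
\Big|\int v\,d(P-P^*)\Big|\le2h(P,P^*)\Big(\int v^2dP\Big)^{1/2}+4h^2(P,P^*).
\]
Take $(F^*,G^*)\in\mC$ and write $h^2(F,F^*)+h^2(G,G^*)=y^2s/n$. We have
$\int v\,d(G^*-F^*)\le0$ and $\int v\,d(G-F)\ge\eps s/(2n)$. Therefore
$\eps/2\le12y+4y^2$, which forces $y\ge\eps/32$.
\end{proof}

Let $H=(F+G)/2$. Replace an observation with value $x$ by
$H(x-)+V\{H(x)-H(x-)\}$, where $V$ is an independent uniform variable on $(0,1)$.
This amounts to breaking ties at random, and the quantile function $H^{-1}$
recovers the observation almost surely. The new distribution functions are
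$\bar F(u)=u-w(u)$ and $\bar G(u)=u+w(u)$, where $w$ is $1$--Lipschitz on $[0,1]$
and $w(0)=w(1)=0$. The function $w$ is affine on each \emph{atom interval}
$(H(x-),H(x))$, and $w\le0$ if $(F,G)\in\mC$.

\begin{lemma}\label{Lem.Above}
Let $B$ be Lipschitz on $[0,1]$, with $B(0)=B(1)=0$ and $B\ge w$ outside the atom
intervals. Then $\Delta(F,G)\le2\int_0^1(B')^2$.
\end{lemma}

\begin{proof}
We rescale blockwise, as in the restricted maximum likelihood estimator of Brunk et
al.\ (1966). Let $A$ be the least concave majorant of $w$, so that $A(0)=A(1)=0$ and
$|A'|\le1$. On each component of $\{A>w\}$ the slope $A'$ is a constant in
$(-1,1)$, and $A'=w'$ almost everywhere on $\{A=w\}$. Let $F^*$ and $G^*$ have
densities $(1-w')/(1-A')$ and $(1+w')/(1+A')$ on $\{A>w\}$, and density $1$
elsewhere. Each component receives a mass equal to its length, and
$F^*(u)\ge u\ge G^*(u)$. Moreover,
\[
h^2(\bar F,F^*)+h^2(\bar G,G^*)
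=\int(\sqrt{1-A'}-1)^2+\int(\sqrt{1+A'}-1)^2\le2\int(A')^2 .
\]
The map $H^{-1}$ preserves the order and does not increase $h$. Hence
$\Delta(F,G)\le2\int(A')^2$.

The measure $\nu=-dA'$ on $(0,1)$ is carried by $\{A=w\}$. It gives no mass to an
atom interval, because there the concave function $A-w\ge0$ is either positive
throughout or identically zero. Integration by parts now gives
\[
\int(A')^2=\int A\,d\nu=\int w\,d\nu\le\int B\,d\nu=\int A'B',
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm.DT}:}

\begin{proof}
Limits are taken as $L\to\infty$, which implies $n\to\infty$. We use
$\ell=\lfloor L/2\rfloor$ categories and put $H(i)=2^{i-\ell}$ for
$1\le i\le\ell$, so that $nH(1)\ge\sqrt n$. Let $s=\lfloor c_1\ell\rfloor$, where
$c_1$ is a small absolute constant. Define $\theta_\ell=0$ and
\[
\theta_i=-\sqrt{H(i)/n}\quad(i\le s),\qquad\theta_i=H(i)/4\quad(s<i<\ell).
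\]
For large $L$ we have $|\theta_i|\le H(i)/4$, so $F(i)=H(i)+\theta_i/2$ and
$G(i)=H(i)-\theta_i/2$ are distribution functions. Lemma \ref{Lem.Below}, with
$a_i=nH(i)$, gives $\Delta(F,G)\ge s/(1024n)$.

By Chebyshev's inequality, with probability tending to one,
\[
H(i)/4\le\hat p_i\le2H(i)\text{ for all }i,\qquad
\hat\theta_i\ge H(i)/8\text{ for }s<i<\ell .
\]
We work on this event. If $y_i=x_i/\sqrt{H(i)}$ and $y_0=0$, then
$(x_i-x_{i-1})/\sqrt{H(i)}=y_i-y_{i-1}/\sqrt2$. The triangle inequality therefore
yields
\begin{equation}\label{Eq.Hardy}
\hat Q(\boldsymbol{x})\asymp\sum_{i<\ell}\frac{x_i^2}{H(i)},\qquad
\min_{\boldsymbol{y}\ge\boldsymbol{0}}\hat Q(\boldsymbol{x}-\boldsymbol{y})
\asymp\sum_{i<\ell}\frac{(-x_i)_+^2}{H(i)} .
\end{equation}
For $i\le s$ we have $n\E\hat\theta_i^2\le3H(i)$. By Markov's inequality,
$T_n'\le Cs$ with probability at least $3/4-o(1)$.

The $i$th coordinate of the normal vector that defines $c_\gamma'$ has variance
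$2(\sum_{j\le i}\hat p_j)(\sum_{j>i}\hat p_j)\ge H(i)/8$. By \eqref{Eq.Hardy}, the
reference statistic has mean at least $c\ell$. Its square root is a $1$--Lipschitz
function of a standard normal vector, so Gaussian concentration shows that its
median is also at least $c\ell$ for large $\ell$. Thus $c_\gamma'\ge c\ell>Cs$ if
$c_1$ is small.

Finally, $n\hat Q(\hat{\bt})\ge cn$ because $\hat\theta_{\ell-1}\ge1/16$, whereas
$c_\alpha\le\ell/\alpha$. Hence $\phi^{\mathrm{DT}}$ rejects with probability at
least $3/4-o(1)$, which exceeds $\eta$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm.Lower}:}

\smallskip
We begin with a single block. Let $K$ exceed a large absolute constant, let
$1\le d\le K^{1/4}$ be an integer and let $a\ge K^4$. Put $b_1=b_{d+1}=1$ and
$b_i=1/d$ for $2\le i\le d$. For $\bt\in\R^d$ with $\|\bt\|_\infty\le3\sqrt K$, let
$P_{\bt}$ be the law of $d+1$ independent Poisson counts with means
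\[
\lambda_i(\bt)=ab_i+\sqrt a\,(\theta_i-\theta_{i-1}),\qquad\theta_0=\theta_{d+1}=0 .
\]
Write $\lambda_i^0=ab_i$. Even for complex $\bt$ with $\|\bt\|_\infty\le3\sqrt K$,
\begin{equation}\label{Eq.Means}
|\lambda_i(\bt)-\lambda_i^0|\le6K\sqrt{\lambda_i^0}\le\lambda_i^0/2 .
\end{equation}
For a signed measure $\pi$ let $P_\pi=\int P_{\bt}\,d\pi$. Let
$\mathcal{J}(P,Q)=\int\log(dP/dQ)\,d(P-Q)$ be the symmetrized Kullback--Leibler
divergence. Finally, put
\[
\Theta=[0,3\sqrt K]^d,\qquad p=1+\lfloor(\log d)/6\rfloor,\qquad
\eps=\frac{p^2}{3600K^{3/2}} .
\]

\begin{lemma}\label{Lem.Block}
There are finitely supported probability measures $\pi_0$ on $\Theta$ and $\pi_1$
on $[-\eps,3\sqrt K]^d$ such that
\[
\pi_1(\min_i\theta_i=-\eps)\ge1/19,\qquad
\mathcal{J}(P_{\pi_0},P_{\pi_1})\le CK^3e^{-2K}.
\]
\end{lemma}

The priors are obtained by duality from a bound on analytic functions; see
Polyanskiy and Wu (2019) for this general strategy. The parabolas in Step 1 are a
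variant of the inscribed ellipses of Sarantopoulos (1991).

\begin{proof}
Let $\varphi$ be a real function of the counts, and put
$\Phi(\bt)=\int\varphi\,dP_{\bt}$. In Steps 1 and 2 we assume that
\begin{equation}\label{Eq.Norm}
|\varphi|\le e^{4K},\qquad|\Phi|\le1\text{ on }\Theta .
\end{equation}
The Poisson series extends $\Phi$ to an entire function, and
$|\Phi|\le e^{4K}\exp\sum_i(|\lambda_i|-\re\lambda_i)$. We have
$|\lambda|-\re\lambda\le(\im\lambda)^2/(2\re\lambda)$ when $\re\lambda>0$. So
\eqref{Eq.Means} gives, for complex $\bt$ with $\|\bt\|_\infty\le3\sqrt K$,
\begin{equation}\label{Eq.Growth}
|\Phi(\bt)|\le\exp\{4K+Q(\im\bt)\},\qquad
Q(\boldsymbol{y})=\sum_{i=1}^{d+1}\frac{(y_i-y_{i-1})^2}{b_i}.
\end{equation}
Note that $Q(\boldsymbol{1})=2$ and
$Q(\boldsymbol{y})\le4d^2\|\boldsymbol{y}\|_\infty^2$.

\smallskip
\emph{Step 1: $|\Phi(\boldsymbol{z})|\le e^p$ for all
$\boldsymbol{z}\in\mathbb{C}^d$ with $\|\boldsymbol{z}\|_\infty\le9\eps$.}
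Let $\beta=18\eps\le1$ and write $z_j=x_j+\mathrm{i}y_j$. Consider the curve
\[
\theta_j(\zeta)=\zeta^2+y_j\zeta/\sqrt\beta+\beta+x_j,\qquad|\zeta|\le K^{1/4}.
\]
It satisfies $\bt(\mathrm{i}\sqrt\beta)=\boldsymbol{z}$ and
$\|\bt(\zeta)\|_\infty\le3\sqrt K$. For real $\zeta$ we have
$\theta_j(\zeta)\ge\beta+x_j-y_j^2/(4\beta)>0$, so that $\bt(\zeta)\in\Theta$. All
the coordinates have the same leading term, and hence
\[
Q(\im\bt(\zeta))\le2KQ(\boldsymbol{1})+2\sqrt K\,Q(\boldsymbol{y})/\beta
\le4K+2d^2\beta\sqrt K\le6K .
\]
By \eqref{Eq.Norm} and \eqref{Eq.Growth}, the subharmonic function
$\log|\Phi(\bt(\zeta))|$ is at most $10K$ on the upper half--disc of radius
$K^{1/4}$, and at most $0$ on its diameter. The harmonic measure of the arc is
$(2/\pi)\arg\{(K^{1/4}+\zeta)/(K^{1/4}-\zeta)\}$. By the maximum principle,
\[
\log|\Phi(\boldsymbol{z})|\le10K\cdot\frac4\pi\arctan\frac{\sqrt\beta}{K^{1/4}}
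\le13K^{3/4}\sqrt{18\eps}\le p .
\]

\emph{Step 2: averaging over the position of the violation.}
Let $\vartheta_1,\ldots,\vartheta_d$ be independent and uniform on the nodes
$u_l=l\eps/p$, $0\le l\le p$. Let $\Phi_i(z)$ be the expectation of
$\Phi(\boldsymbol{\vartheta})$ when the $i$th coordinate is replaced by $z$. Put
$\bar\Phi=d^{-1}\sum_i\Phi_i$ and $\Phi_0=\E\Phi(\boldsymbol{\vartheta})$. The
variables $\Phi_i(\vartheta_i)-\Phi_0$ are the projections of
$\Phi(\boldsymbol{\vartheta})$ onto mutually orthogonal subspaces, so their
variances sum to at most $1$. By convexity,
$\E\{\bar\Phi(\vartheta_1)-\Phi_0\}^2\le1/d$. Thus
\[
|\bar\Phi(u_l)-\Phi_0|\le\sqrt{(p+1)/d},\qquad0\le l\le p .
\]
Let $\Pi$ be the polynomial of degree at most $p$ that interpolates $\bar\Phi$ at
the nodes. At $-\eps$, the absolute values of the Lagrange basis polynomials sum to
at most $\sum_l(2p)^p/\{l!(p-l)!\}\le(4e)^p$. Therefore
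\[
|\Pi(-\eps)-\Phi_0|\le(4e)^p\sqrt{(p+1)/d}\le16^p/\sqrt d\le16 .
\]
By Hermite's remainder formula and Step 1,
\[
|\bar\Phi(-\eps)-\Pi(-\eps)|
=\Big|\frac1{2\pi\mathrm{i}}\oint_{|z|=9\eps}\frac{\bar\Phi(z)}{z+\eps}
\prod_{l=0}^p\frac{-\eps-u_l}{z-u_l}\,dz\Big|\le\frac98\,e^p\,4^{-p-1}\le1 .
\]
Since $|\Phi_0|\le1$, we obtain $|\bar\Phi(-\eps)|\le18$. Let $\omega$ be the law
of $\boldsymbol{\vartheta}$ after a uniformly chosen coordinate is replaced by
$-\eps$. We have shown that \eqref{Eq.Norm} implies
$|\int\varphi\,dP_\omega|\le18$.

\smallskip
\emph{Step 3: the priors.}
By the separation theorem in $\ell^1$, $P_\omega/18$ lies in the closed convex hull
of $\{\pm P_{\bt}:\bt\in\Theta\}$ and the ball of radius $e^{-4K}$. So there is a
finitely supported signed measure $\sigma$ on $\Theta$, of total variation at most
$18$, with $\|P_\omega-P_\sigma\|_1\le19e^{-4K}$. The mass of $\omega+\sigma_-$
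lies in $[1,19]$ and differs from that of $\sigma_+$ by at most $19e^{-4K}$.
Normalize these two measures to obtain $\pi_1$ and $\pi_0$, respectively. Then
$\pi_1\ge\omega/19$ and $\|P_{\pi_1}-P_{\pi_0}\|_1\le38e^{-4K}$.

By \eqref{Eq.Means}, at the counts $(x_i)$, every real $\bt$ with
$\|\bt\|_\infty\le3\sqrt K$ satisfies
\[
\Big|\log\frac{dP_{\bt}}{dP_{\boldsymbol{0}}}\Big|\le\Lambda
=\sum_{i=1}^{d+1}\Big(12K\frac{|x_i-\lambda_i^0|}{\sqrt{\lambda_i^0}}+36K^2\Big),
\qquad\int\Lambda^2dP_{\bt}\le CK^6 .
\]
It follows that $|\log(dP_{\pi_0}/dP_{\pi_1})|\le2\Lambda$. The Cauchy--Schwarz
inequality now gives
\[
\mathcal{J}(P_{\pi_0},P_{\pi_1})\le2\|P_{\pi_0}-P_{\pi_1}\|_1^{1/2}
\Big(\int\Lambda^2d(P_{\pi_0}+P_{\pi_1})\Big)^{1/2}\le CK^3e^{-2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
Suppose that a test rejects with probability $\beta_0\ge1-\gamma$ under a law
$\PP_0$, and with probability $\beta_1\le3\eta/2$ under $\PP_1$. By data
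processing, and because $t\ge\log9$,
\begin{equation}\label{Eq.Binary}
\mathcal{J}(\PP_0,\PP_1)\ge(\beta_0-\beta_1)
\log\frac{\beta_0(1-\beta_1)}{\beta_1(1-\beta_0)}
\ge\frac16\Big(t-\log\frac92\Big)\ge\frac t{20}.
\end{equation}

Let $K_1$ be a large absolute constant. If $K\le K_1$, then $r\le Ct/n$ and two
points suffice. Let $G$ and $F_s$ have cell probabilities $(\frac14,0,\frac34)$ and
$(\frac14-s,\frac34+s,0)$, and take $s^2=t/(400n)$. Condition \eqref{Eq.Power}
applies to $(F_0,G)$, and $n\mathcal{J}(F_0,F_s)\le10ns^2<t/20$. By
\eqref{Eq.Binary}, $\E_{F_s,G}\,\phi>\eta$. By \eqref{Eq.KS},
$\Delta(F_s,G)\ge t/(800n)$, as required.

Now let $K>K_1$. Then $L\asymp te^K$ and $n\ge e^L$. Put
$d=\lfloor q^{1/4}\rfloor$, $J=\lfloor L/4\rfloor$ and $a_j=2^j\sqrt n$ for
$1\le j\le J$. Arrange $J$ consecutive blocks of $d+1$ categories, followed by two
more categories. This is possible because $J(d+1)+2\le k/2+2\le k$. In block $j$,
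give $F$ and $G$ the cell probabilities $\lambda_i(\bt^{(j)})/(2n)$ and
$\lambda_i^0/(2n)$, computed with $a=a_j$. Under both distributions the first $j$
blocks have the same mass, which is at most $3a_j/n\le1/2$. Put the remaining mass
of $F$ in the first extra category, and that of $G$ in the second. Then
$\sup(F-G)\ge1/2$, and at category $i$ of block $j$,
\[
F-G=\sqrt{a_j}\,\theta_i^{(j)}/(2n).
\]

Draw the vectors $\bt^{(j)}$ independently from the priors of Lemma
\ref{Lem.Block}. If the priors $\pi_0$ are used, then $(F,G)\in\mC$ and
\eqref{Eq.Power} applies. If the priors $\pi_1$ are used, then by Chernoff's bound
at least $J/38$ blocks have a coordinate equal to $-\eps$, except with probability
$e^{-J/152}$. In that case Lemma \ref{Lem.Below}, and the bound
$p\ge c\log(eq)$, give
\[
\Delta(F,G)\ge cL\eps^2/n\ge c_2r
\]
for an absolute constant $c_2>0$.

Suppose that $\rho_\eta(\phi)<c_2r$. Observe a Poisson$(2n)$ number of draws from
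$F$, together with $n$ draws from $G$. Apply $\phi$ to the first $n$ draws from
each, and reject if there are too few. The latter event has probability at most
$e^{-n/4}$. Let $\PP_0$ and $\PP_1$ be the laws of these data under the two priors.
The rejection probabilities satisfy $\beta_0\ge1-\gamma$ and
$\beta_1\le\eta+e^{-J/152}+e^{-n/4}\le3\eta/2$. The distribution $G$ is fixed, and
the counts from $F$ in the $J$ blocks are sufficient and independent across blocks.
Hence
\[
\mathcal{J}(\PP_0,\PP_1)\le CLK^3e^{-2K}\le CtK^3e^{-K}<t/20
\]
when $K_1$ is large. This contradicts \eqref{Eq.Binary}.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm.Upper}:}

\smallskip
We use two published inequalities.
\begin{itemize}
\item[(a)] Let $\xi_i$ be independent and centered, with $\sum\Var\xi_i=1$. For
every $1$--Lipschitz function $v$,
$|\E v(\sum\xi_i)-\E v(Z)|\le C\sum\E|\xi_i|^3$ (Chen et al., 2011, Chapter 4).
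\item[(b)] Let $S$ be a bounded functional of a Poisson process with intensity
$\nu$. Suppose that adding a point at $z$ changes $S$ by at most $b(z)\le1$ in
absolute value, and that $\int b^2d\nu\le V$. Then
$\PP(|S-\E S|>y)\le2\exp\{-\frac y2\log(1+y/V)\}$ for $y>0$ (Wu, 2000,
Proposition 3.1).
\end{itemize}

\begin{lemma}\label{Lem.fg}
The functions in \eqref{Eq.fg} have the following properties.
\begin{itemize}
\item[(i)] $0\le g\le e^{K/16}$ on $\R$, and $g\le1$ on $[0,\infty)$.
\item[(ii)] $g(-x)\ge\frac14\exp(\frac12\sqrt{x/\delta})$ for $0\le x\le\sqrt m$.
\item[(iii)] On $\R$, $f$ is real and bounded, $|f'|\le3e^{K/16}$, and
$\E f(x+Z)=g(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Chebyshev recurrence gives $|\mathrm{Ch}_m(z)|\le(1+2|z|)^m$. Also
$3+2s\le4e^{s^2/4}$. With $s=|z|/(4\sqrt m)$ and $z=x+\mathrm{i}y$, we get
\begin{equation}\label{Eq.gBound}
|g(z)|\le16^m\exp\{(y^2-x^2)/8+|z|^2/32\}\le e^{K/16}e^{y^2/4}.
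\end{equation}
Now write $x=4s\sqrt m$ with $s\ge0$. If $s\le2$, then $|\mathrm{Ch}_m(1-s)|\le1$.
If $s\ge2$, then $g(x)\le(2se^{-s^2})^{2m}\le1$. This proves (i). For $s\le1/4$ we
have $\cosh\sqrt s\le1+s$, and so
\[
g(-x)\ge\tfrac14\exp(2m\sqrt s-2ms^2)\ge\tfrac14\exp(m\sqrt s),
\]
which is (ii). By \eqref{Eq.gBound}, $f$ extends to an entire function with
$|f(x+\mathrm{i}y)|\le\sqrt2\,e^{K/16}e^{y^2/2}$. It is real on $\R$ by the
symmetry of $Z$, and Cauchy's estimate on unit circles bounds $f'$. Finally, if $Z'$
is an independent copy of $Z$, then $Z+\mathrm{i}Z'$ is rotation invariant. The
mean value property gives $\E g(x+Z+\mathrm{i}Z')=g(x)$.
\end{proof}

\begin{proof}[Proof of the theorem]
All estimates below hold once $K_0$ is large enough. In particular,
$d\le2^{j_0}\le R$ and $\eps_j\le1$. If $J<j_0$, then $n\le CR$. Hence $r\ge c$, and
there is nothing to prove because $\Delta\le4$. Assume that $J\ge j_0$.

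Call an event \emph{negligible} if its probability is at most $e^{-t}/10$. We shall
discard nine such events, and $e^{-t}\le\min\{\gamma,\eta\}$. The data run out
with probability at most $2e^{-cn}$, which is negligible since $n\ge te^{K/2}$. We
may therefore analyze the procedure with an unlimited supply of observations. The
next four steps discard four events for $T$, and the same argument discards four
for $\widetilde T$.

\smallskip
\emph{Step 1: the pilot.}
Apply the transformation described before Lemma \ref{Lem.Above} and multiply by $N$.
The pooled pilot and the pooled main sample become independent Poisson processes of
unit rate on $[0,N]$. The process $D(u)$ has independent increments and mean
$\mu(u)=-Nw(u/N)$. Put $W=D-\mu$. An increment of $W$ over an interval of length at
most $v$ has moment generating function at most $e^{v\lambda^2}$ for
$|\lambda|\le1$. By Doob's inequality,
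\begin{equation}\label{Eq.Doob}
\PP\Big(\sup_{u_0\le u\le u_0+v}|W(u)-W(u_0)|\ge y\Big)\le2e^{-y^2/(4v)},
\qquad0\le y\le2v .
\end{equation}

Let $\Gamma_a$ be the $a$th pilot point and put $\kappa=e^{-K/8}$. The maximal
inequality for sums of exponential variables shows that the points exist and
$|\Gamma_a-a|\le\kappa a$ for all $2^{j_0}\le a\le2^{J+1}$, except with probability
$\sum_{j\ge j_0}2\exp(-c\kappa^22^j)$. This is negligible, as
$\kappa^22^{j_0}\ge te^{K/4}$. From now on we condition on such a pilot. Block $j$
then lies in $[0.9\cdot2^j,2.2\cdot2^j]$, and its cells have length at most
$2^{j+1}/d$. Almost surely, each inactive cell lies in an atom interval.

Sums over $j$ below run over the retained blocks. There are at most $2L$ of them,
and $\sum_jd_j\le k$. We claim that
\begin{equation}\label{Eq.Eps}
\sum_j\eps_j^2\le CK^{-3}L\log^4(eq)\le CR .
\end{equation}
If $q=K$, this follows from $d_j\le2K^5$. If $q=k/L$, it follows by summing the
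inequality $\log^4(ed_j)\le C\log^4(eq)+Cd_j/q$.

Let $x_j$ be $2^{-j/2}$ times the maximum of $(-\mu)_+$ over the active cells of
block $j$.

\smallskip
\emph{Step 2: the mean of $S$.}
Fix an active cell $I$ in block $j$. Write $a=a_I$, $\mu_I=a^{-1/2}\min_I\mu$ and
$e_I=\E f(a^{-1/2}D_I+\delta)$. Then
\[
a^{-1/2}D_I=a^{-1/2}W(\Gamma_a)+\zeta_I,\qquad
\zeta_I=a^{-1/2}\min_{u\in I}\{\mu(u)+W(u)-W(\Gamma_a)\},
\]
and the two summands are independent. The variable $W(\Gamma_a)$ has variance
$\Gamma_a$, and is a sum of $\lceil\Gamma_a\rceil$ independent increments with
bounded third absolute moments. By (a), $a^{-1/2}W(\Gamma_a)$ is within Wasserstein
distance $Ca^{-1/2}+\kappa\le C\kappa$ of $Z$. Conditioning on $\zeta_I$ and using
Lemma \ref{Lem.fg}(iii), we get
\[
|e_I-\E g(\zeta_I+\delta)|\le Ce^{-K/16}.
\]
By \eqref{Eq.Doob},
$\PP(|\zeta_I-\mu_I|>\delta)\le2e^{-\delta^2d/8}\le2e^{-K^2/8}$. With Lemma
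\ref{Lem.fg}(i), this gives
\[
\min_{[\mu_I,\mu_I+2\delta]}g-\tfrac18\le e_I\le
\max_{[\mu_I,\mu_I+2\delta]}g+\tfrac18 .
\]
Thus $e_I\ge-1/8$ always, and $e_I\le9/8$ if $(F,G)\in\mC$.

Suppose that $\eps_j\le x_j\le\sqrt m$, and write $x_j=y\eps_j$ with $y\ge1$. The
cell at which $x_j$ is attained has $-x_j\le\mu_I\le-x_j/\sqrt2$, so that
$[\mu_I,\mu_I+2\delta]\subset[-\sqrt m,-x_j/4]$. By Lemma \ref{Lem.fg}(ii),
\[
e_I\ge\tfrac18\exp\big(\tfrac14\sqrt{x_j/\delta}\big)
=\tfrac18\exp\{5\sqrt y\log(ed_j)\}\ge d_jy^2 .
\]
This cell alone contributes at least $x_j^2$ to $\E S$. By \eqref{Eq.Eps},
\begin{equation}\label{Eq.Mean}
\E S\ge\sum_{j:\,x_j\le\sqrt m}x_j^2-CR\quad\text{always},\qquad
\E S\le CR\quad\text{on }\mC .
\end{equation}

\emph{Step 3: the fluctuations of $S$.}
Adding a main observation at $u$, from either sample, changes $S$ by at most
\[
b(u)=3e^{K/16}\sum_j2^{-j/2}\,\mathbb{I}_{\{u\le3\cdot2^j\}}
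\le12e^{K/16}2^{-j_0/2}\le1 .
\]
Furthermore, $\int b^2\le Ce^{K/8}\sum_{j,j'}2^{-|j-j'|/2}\le V$, where
$V=Cte^{9K/8}\ge R$. By (b),
\[
\PP(|S-\E S|>R)\le2e^{-R^2/(4V)}\le2\exp(-cte^{7K/8}/K^6),
\]
which is negligible.

\smallskip
\emph{Step 4: large violations.}
Let $\xi_j=2^{-j/2}\sup_{u\le3\cdot2^j}|W(u)|$, so that $|\hat x_j-x_j|\le\xi_j$. We
show that, outside two negligible events,
\begin{equation}\label{Eq.Xi}
\sum_j(\xi_j-\tau)_+^2\le R .
\end{equation}
List the retained blocks as $j_1<j_2<\cdots$. Put $u_0=0$, $u_l=3\cdot2^{j_l}$ and
\[
O_l=2^{-j_l/2}\sup_{u_{l-1}\le u\le u_l}|W(u)-W(u_{l-1})|,\qquad l\ge1 .
\]
These variables are independent, and $\xi_{j_l}\le\sum_{i\le l}2^{-(l-i)/2}O_i$. The
weights sum to less than $4$. By Young's inequality, the left side of
\eqref{Eq.Xi} is at most $16\sum_l(O_l-\tau/4)_+^2$.

By \eqref{Eq.Doob}, the event that $O_l>2^{j_l/2}$ for some $l$ has probability at
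most $\sum_{j\ge j_0}2e^{-2^j/12}$, and is negligible. The same bound shows that
$M_l=(\min\{O_l,2^{j_l/2}\}-\tau/4)_+^2$ satisfies
$\PP(M_l>y)\le2e^{-\tau^2/192}e^{-y/12}$ for all $y\ge0$. Hence
$\E e^{M_l/24}\le1+2e^{-\tau^2/192}$, and
\[
\PP\Big(16\sum_lM_l>R\Big)\le\exp\big(-R/384+4Le^{-\tau^2/192}\big).
\]
This is negligible because $\tau^2\ge cK$, $L\le te^K$ and $R\ge te^K/K^3$. So
\eqref{Eq.Xi} is proved.

On $\mC$ all the $x_j$ vanish, and \eqref{Eq.Xi} gives $U\le R$. In general, if
$x_j>\sqrt m=4\tau$, then $x_j/2\le(\hat x_j-\tau)_++(\xi_j-\tau)_+$. The sum of
$x_j^2$ over these blocks is thus at most $8U+8R$. Combining this with
\eqref{Eq.Mean} and Step 3, we find that outside the discarded events
\begin{equation}\label{Eq.T}
T\ge\sum_jx_j^2-CR\quad\text{always},\qquad T\le CR\quad\text{on }\mC .
\end{equation}

\emph{Step 5: conclusion.}
Reversing the order and interchanging the samples replaces $\mu(u)$ by $\mu(N-u)$.
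So \eqref{Eq.T} also holds for $\widetilde T$, with the corresponding quantities
$\tilde x_j$. If $C_0$ is large, it follows that $\E\psi\ge1-\gamma$ on $\mC$.

Let $\chi\ge0$ be a fixed Lipschitz function that equals $1$ on $[0.9,2.2]$ and
vanishes outside $[0.5,3]$. Define
\[
B(u)=(\min\{u,3\cdot2^{j_0}-u\})_++\sum_jx_j2^{j/2}\chi(2^{-j}u).
\]
Then $B(0)=B(N)=0$. Since $|\mu(u)|\le u$ and $\Gamma_{2^{J+1}}\ge N/2$, we have
$B\ge-\mu$ on $[0,N/2]$ outside the atom intervals. The supports of the summands
have bounded overlap, so $\int(B')^2\le C(R+\sum_jx_j^2)$. Define $\widetilde B$ in
the same way from the $\tilde x_j$. Lemma \ref{Lem.Above}, applied to
$u\mapsto N^{-1}\{B(Nu)+\widetilde B(N-Nu)\}$, and \eqref{Eq.T} give
\[
N\Delta(F,G)\le C\Big(R+\sum_jx_j^2+\sum_j\tilde x_j^2\Big)
\le C(T+\widetilde T)+C'R ,
\]
where $C'$ is another absolute constant. Outside the discarded events, the
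certificate can therefore be issued only if $\Delta(F,G)<Cr$. This proves the first
two assertions. The rest follow from
$\phi-(1-\psi)\le\phi\psi\le\min\{\phi,\psi\}$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{Thm.Minimax}:}

\begin{proof}
The lower bound is Theorem \ref{Thm.Lower}. For the upper bound let $\phi$ reject
when $\sup(F_n-G_n)\ge1/4$. We use the inequality
$\PP(\sup|F_n-F|\ge y)\le2e^{-2ny^2}$ of Massart (1990). It shows that the size of
$\phi$, and its Type II error probability at the pairs in \eqref{Eq.Power}, are at
most $4e^{-n/32}\le\min\{\alpha,\gamma/2\}$. Apply Theorem \ref{Thm.Upper} with
$\gamma/2$ in place of $\gamma$, which changes $r$ by a bounded factor. Then
$\phi\psi$ has level $\alpha$, satisfies \eqref{Eq.Power} and has safety radius at
most $Cr$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

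Arnold S, Choe YJ, Scarsini M, Tsetlin I (2026). Betting on bets: anytime--valid
tests for stochastic dominance. arXiv:2604.21851.

Barrett GF, Donald SG (2003). Consistent tests for stochastic dominance.
\emph{Econometrica} 71, 71--104.

Blanchard G, Carpentier A, Gutzeit M (2018). Minimax Euclidean separation rates for
testing convex hypotheses in $\R^d$. \emph{Electron. J. Statist.} 12, 3713--3735.

Brunk HD, Franck WE, Hanson DL, Hogg RV (1966). Maximum likelihood estimation of
the distributions of two stochastically ordered random variables. \emph{J. Amer.
Statist. Assoc.} 61, 1067--1080.

Cai TT, Low MG (2011). Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chen LHY, Goldstein L, Shao QM (2011). \emph{Normal Approximation by Stein's
Method}. Springer.

Davidov O (2026). Safe hypotheses testing with application to order restricted
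inference. arXiv:2602.15679.

Davidson R, Duclos JY (2013). Testing for restricted stochastic dominance.
\emph{Econometric Rev.} 32, 84--125.

El Barmi H, McKeague IW (2013). Empirical likelihood--based tests for stochastic
ordering. \emph{Bernoulli} 19, 295--307.

Juditsky A, Nemirovski A (2002). On nonparametric tests of
positivity/monotonicity/convexity. \emph{Ann. Statist.} 30, 498--527.

Ledwina T, Zagda\'nski A (2024). ODC and ROC curves, comparison curves, and
stochastic dominance. arXiv:2401.14094.

Lepski O, Nemirovski A, Spokoiny V (1999). On estimation of the $L_r$ norm of a
regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Massart P (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} 18, 1269--1283.

Polyanskiy Y, Wu Y (2019). Dualizing Le Cam's method for functional estimation,
with applications to estimating the unseens. arXiv:1902.05616.

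Robertson T, Wright FT (1981). Likelihood ratio tests for and against a stochastic
ordering between multinomial populations. \emph{Ann. Statist.} 9, 1248--1257.

Sarantopoulos Y (1991). Bounds on the derivatives of polynomials on Banach spaces.
\emph{Math. Proc. Cambridge Philos. Soc.} 110, 307--312.

Silvapulle MJ, Sen PK (2005). \emph{Constrained Statistical Inference}. Wiley.

Wei Y, Wainwright MJ, Guntuboyina A (2019). The geometry of hypothesis testing over
convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann.
Statist.} 47, 994--1024.

Wu L (2000). A new modified logarithmic Sobolev inequality for Poisson point
processes and several applications. \emph{Probab. Theory Related Fields} 118,
427--438.
\endgroup

\end{document}
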